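# Learning Object-Oriented MDPs without a List of Effect Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DOORMAX algorithm for deterministic object-oriented MDPs must be given a finite list of effect types. With $h$ types, $n$ terms and $k$ effects, its KWIK bound is $O(hnk)$. We ask what it costs to have no list, so that the type may be any linear function of $d$ numerical features. For fixed $d$, and $n$ at least polylogarithmic in $k$, we prove that the optimal bound is $\Theta(nk^{1+d/2})$, and we attain it in polynomial time. Each unknown coefficient thus costs a factor of $\sqrt k$. The same exponent governs exploration by arbitrary agents from a fixed start state.

## 1. Introduction

In an object-oriented MDP (OO-MDP), an action changes an attribute through one of a few *effects*, and a conjunction of Boolean terms decides which one (Diuk et al., 2008). The effects of an action on an attribute share a *type*, such as increment, $x\leftarrow x+b$, or assignment, $x\leftarrow b$. The DOORMAX algorithm runs one learner for each type on a list written by the designer, and its bound is the sum of their bounds.

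Both of these types have the form $x\leftarrow wx+b$. So does a reflection, and so does a velocity subject to drag and to a push that depends on what the object touches. A designer who does not know the drag coefficient cannot write the list. It is natural to ask whether the learner can entertain *every* $w$, and at what price.

We answer this question for types $w\in\mathbb R^d$ acting on $d$ features of the state. The table gives the number of observed effects on which a learner must say "I don't know".

| Candidate types | Bound | Source |
|---|---|---|
| One type | $O(nk)$ | Diuk et al. (2008) |
| A list of $h$ types | $O(hnk)$ | Diuk et al. (2008) |
| The worst list of $h$ linear types | $\Theta(nk\min\{h,k^{d/2}\})$ | Theorems 2 and 3 |
| All linear types | $\Theta(nk^{1+d/2})$ | Theorems 2 and 3 |

The factor $h$ is therefore necessary up to $h=k^{d/2}$, and beyond that point further types are free. For $d=1$, the whole continuum of slopes costs as much as a list of $\sqrt k$. The reason is geometric. A type survives only while the observed transitions lie on $k$ parallel hyperplanes, and we show that such hyperplanes can be surprised by a new point only so many times.

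Earlier work treats unknown conditions and unknown coefficients separately. The union algorithm of Li et al. (2008) pays for every class it combines, and deictic OO-MDPs (Marom & Rosman, 2018) keep designer-supplied types. KWIK regression (Strehl & Littman, 2007; Walsh et al., 2009) would learn $w$ if each transition were labeled with the condition that fired. In planning, there are safe learners for linear effects (Mordoch et al., 2023) and for conditional Boolean effects (Mordoch et al., 2024). Here the two unknowns hide each other: the learner needs $w$ to tell which transitions show the same effect, and needs that grouping to find $w$. We know of no earlier bound for this class.

Our upper bound uses the partition theorem of Matoušek (1992). Our lower bounds adapt the parabola constructions of Hunter et al. (2026) and Pohoata (2026), which were developed for problems in discrete geometry.

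## 2. Notation

Fix one action and one attribute. A state supplies an *input* $(c,x,u)$. The string $c\in\{0,1\}^n$ lists the truth values of the terms, $x\in\mathbb R^d$ lists known numerical features, and $u$ is the current value of the attribute. Typically $x$ consists of a few attributes, with $x_1=u$. The *output* $y$ is the next value of the attribute.

A *condition* is a conjunction of terms and negated terms. We view it as a subcube of $\{0,1\}^n$ and write it as a string over $\{0,1,*\}$.

A KWIK ("knows what it knows") learner receives inputs chosen by an adversary (Li et al., 2008). On each, it must either give the correct output or return $\perp$, after which it sees the output.

Throughout, $n,d\ge1$ and $k\ge2$. Constants in $O$, $\Omega$ and $\Theta$ may depend on $d$ unless we say otherwise.

## 3. Linear Effect Types

**Definition 1** *A* rule *consists of a* type *$w\in\mathbb R^d$ and at most $k$ pairs $(C_j,b_j)$. The $C_j$ are pairwise disjoint conditions, and the* offsets *$b_j$ are distinct reals. The output on $(c,x,u)$ is*
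$$
y=\begin{cases}w\cdot x+b_j&\text{if }c\in C_j,\\ u&\text{if no condition contains }c.\end{cases}
$$
*The rule is* complete *if its conditions cover $\{0,1\}^n$.*

This keeps the structure assumed by Diuk et al. (2008): there is one type, no effect is repeated, and a type together with a transition determines the effect. Disjointness prevents incompatible effects from firing together. We put no limit on the length of a condition. When $x_1=u$, assignment is the type $0$ and increment is the type $(1,0,\dots,0)$.

The learner knows $k$ and a set $W$ containing the true type. This set is either $\mathbb R^d$ or a list of $h$ vectors.

**Definition 2** *A transition is* counted *if $y\ne u$. If the rule is promised to be complete, every transition is counted. The other transitions are* failures.

Like Diuk et al., we bound the number of times $\perp$ is returned on counted transitions. Failures must be left out, because a single unknown condition can force $2^n-1$ abstentions on them. For complete rules nothing is left out, and our bounds are ordinary KWIK bounds.

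## 4. *LinDOOR*: Learning with All Types at Once

Our algorithm, *LinDOOR*, applies the DOORMAX update to every type in $W$. It stores examples and derives the models of each type from them.

### 4.1. Definitions and Data Structures

- $E$ holds the counted transitions on which $\perp$ was returned, and $F$ holds the failures on which it was returned.
- The *point* of a transition is $p=(x,y)\in\mathbb R^{d+1}$. Its *residual* under $w$ is $f_w(p)=y-w\cdot x$.
- A type $w\in W$ is *live* if $f_w$ takes at most $k$ values on $E$.
- For each such value $b$, $\mathit{model}(w,b)$ is the smallest subcube containing the strings of all examples in $E$ with residual $b$. This is what the $\oplus$ operator of DOORMAX computes.
- The outputs *proposed* by $w$ are $O_w(c,x)=\{w\cdot x+b: c\in\mathit{model}(w,b)\}$.

### 4.2. An Example

Let $d=1$, $x=u$ and $k=2$. Suppose that $E$ holds the transitions $0\to1$, $1\to2$ and $2\to5$, seen under the strings `100`, `010` and `001` respectively. After two of them, every slope is live. After the third, a live slope must make two residuals equal, and three slopes remain:

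| $w$ | Residuals | Models and offsets |
|---|---|---|
| 1 | $1,1,3$ | (`**0`, 1), (`001`, 3) |
| 2 | $1,0,1$ | (`*0*`, 1), (`010`, 0) |
| 3 | $1,-1,-1$ | (`100`, 1), (`0**`, −1) |

Each slope groups the data differently, so evidence that generalizes one model need not generalize another. Our task is to bound how long such disagreement can last.

### 4.3. Learning Algorithm

**Algorithm 1** *LinDOOR*, on input $(c,x,u)$

1. If some value belongs to $O_w(c,x)$ for every live $w$, return it.
2. Otherwise, if $(x,u)$ lies in the affine hull of the pairs $(x',u')$ stored in $F$ with the same string $c$, return $u$.
3. Otherwise, return $\perp$ and observe $y$. Add the transition to $E$ if it is counted, and to $F$ if it is not.

Step 2 only serves to remember failures. It ensures that $|F|\le(d+2)2^n$.

## 5. Analysis

The argument has a geometric half and a learning half. We first bound the length of certain sequences of points, and then divide the learner's abstentions into $2n$ such sequences.

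**Definition 3** *Let $p_1,\dots,p_L$ be points of $\mathbb R^D$, and let $f_1,\dots,f_L$ be linear functionals. The sequence $(p_t,f_t)$ is* $k$-novel *if, for every $t$, the functional $f_t$ takes at most $k$ values on $p_1,\dots,p_{t-1}$, and $f_t(p_t)$ is not one of them. Let $G_D(k)$ be the supremum of the lengths of such sequences.*

The points of a $k$-novel sequence are distinct, and its subsequences are $k$-novel. The notion is a relative of the eluder sequences of Russo and Van Roy (2013).

A standard dimension count gives $G_D(k)\le\binom{k+D}{D}$. Indeed, the product of $f_t-b$ over the earlier values $b$ has degree at most $k$. It vanishes at all earlier points but not at $p_t$, so these polynomials are linearly independent. That estimate would charge a factor of $k$ per coefficient. To do better we use the following result.

**Partition Theorem** (Matoušek, 1992) *For each $D\ge2$ there is a constant $A\ge1$ with the following property. Given $m$ points in $\mathbb R^D$ and an integer $2\le g<m$, the points can be partitioned into parts of size at least $g$ and less than $2g$. Each part lies in a relatively open simplex, possibly of lower dimension, and every hyperplane crosses at most $A(m/g)^{1-1/D}$ of these simplices. A hyperplane* crosses *a simplex if it meets it without containing it.*

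**Theorem 1** *For every fixed $D\ge1$, $G_D(k)=O(k^{(D+1)/2})$.*

**Proof:** We use induction on $D$. In a $k$-novel sequence, $f_t\neq0$ for $t\ge2$. A nonzero functional on $\mathbb R$ is injective, so $G_1(k)\le k+1$.

Let $D\ge2$, and set
$$g=\lceil\sqrt k\,\rceil,\qquad m=\lceil(2A)^Dk^{(D+1)/2}\rceil .$$
Then $2\le g<m$ and $m^{1/D}g^{1-1/D}\ge2Ak$. Take a $k$-novel sequence of length $L>m$, and apply the Partition Theorem to its first $m$ points.

Fix $t>m$. These $m$ points lie on at most $k$ level hyperplanes of $f_t$. Call one of the points *lonely* if no other point of its part has the same value of $f_t$. The level hyperplane through a lonely point crosses the simplex of its part, because the part has another point, which is off that hyperplane. Each pair of a hyperplane and a part accounts for at most one lonely point. Hence the number of lonely points is at most
$$kA(m/g)^{1-1/D}=\frac{Ak\,m}{m^{1/D}g^{1-1/D}}\le\frac m2 .$$

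So for every $t>m$, at least $m/2$ ordered pairs $(p,q)$ of distinct points in a common part satisfy $f_t(p)=f_t(q)$. There are fewer than $2gm$ ordered pairs of distinct points in a common part. One such pair must therefore satisfy $f_t(p-q)=0$ for at least $(L-m)/(4g)$ indices $t$.

Keep only those indices. Their functionals descend to the quotient of $\mathbb R^D$ by the line spanned by $p-q$, and take the same values on the images of the points. We obtain a $k$-novel sequence in dimension $D-1$. It follows that
$$G_D(k)\le m+4g\,G_{D-1}(k)=O(k^{(D+1)/2})+O(\sqrt k)\cdot O(k^{D/2}).\qquad\square$$

Counting pairs inside cells is a familiar step in incidence geometry, and the case $D=2$ also follows from the theorem of Szemerédi and Trotter (1983). Incidence bounds in higher dimensions usually need a nondegeneracy hypothesis. None is needed here, because novelty survives passage to a quotient.

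**Theorem 2** *LinDOOR never predicts incorrectly. It returns $\perp$ on $O(nk^{1+d/2})$ counted transitions, and on $O(nk\min\{h,k^{d/2}\})$ if $W$ is a list of $h$ types. For fixed $d$, each round takes a number of arithmetic operations polynomial in $n$, $k$ and $|F|$, and in $h$ if $W$ is a list. Under the promise of completeness, $F$ is empty.*

**Proof:**

*Correctness.* Let $w^*$ be the true type. Some condition $C_j$ fired in each example of $E$, and the residual of that example under $w^*$ is $b_j$. Thus $w^*$ is live. Because the offsets are distinct, $\mathit{model}(w^*,b_j)\subseteq C_j$. So $O_{w^*}(c,x)$ contains nothing but the true output, and Step 1 is correct.

For fixed $c$, the difference $y-u$ is an affine function of $(x,u)$. It vanishes on the stored failures with string $c$, and hence on their affine hull. So Step 2 is correct.

*Number of abstentions.* Suppose $\perp$ is returned on a counted transition with string $c$ and point $p=(x,y)$. Then some type $w$, live at that moment, has $y\notin O_w(c,x)$. Call it the *witness* of the round, and put $b=f_w(p)$. We claim that there is a coordinate $i$ such that
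$$\text{no example in $E$ with residual $b$ under $w$ agrees with $c$ in coordinate $i$.}\tag{1}$$
There are two cases:

- No example has residual $b$. Then any $i$ will do.
- Some example has residual $b$. Then $c\notin\mathit{model}(w,b)$, so this model fixes some coordinate $i$ to the value opposite to $c_i$.

Give the round the label $(i,c_i)$. Every earlier round with this label is stored in $E$ and agrees with $c$ in coordinate $i$. By (1), its residual under $w$ differs from $b$. Since $w$ is live, these earlier rounds have at most $k$ distinct residuals.

The rounds with a given label, paired with the functionals of their witnesses, thus form a $k$-novel sequence in $\mathbb R^{d+1}$. There are $2n$ labels, so by Theorem 1,
$$|E|\le2n\,G_{d+1}(k)=O(nk^{1+d/2}).$$
A single functional occurs at most $k+1$ times in a $k$-novel sequence, since its values at those points are distinct. For a list, we therefore also have $|E|\le2nh(k+1)$.

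*Running time.* Only Step 1 with $W=\mathbb R^d$ needs an argument. Two stored points $p,p'$ with different feature vectors define a hyperplane $\{w:f_w(p)=f_w(p')\}$. Call a nonempty intersection of such hyperplanes a *flat*, and count $\mathbb R^d$ as one. Every flat is cut out by at most $d$ of the hyperplanes, so we can enumerate all $O(1+|E|^{2d})$ flats.

For a flat $U$, let $U^\circ$ consist of the types whose smallest containing flat is $U$. These sets partition $\mathbb R^d$, and $U^\circ$ is $U$ with finitely many proper affine subspaces removed. For $w\in U^\circ$, two examples have equal residuals exactly when their residuals agree throughout $U$. Hence the grouping of $E$, the models and liveness are all constant on $U^\circ$.

If the model of a group contains $c$, and $(x',y')$ is a point of that group, then the group proposes $y'+w\cdot(x-x')$. This is an affine function of $w$. A real affine space is not a finite union of proper affine subspaces. So a value belongs to $O_w(c,x)$ for all $w\in U^\circ$ exactly when some group proposes that value identically on $U$. We find these values by linear algebra, and intersect the results over the live flats. $\square$

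For reinforcement learning, consider episodes of fixed finite length, with finitely many actions, known rewards and arbitrary start states. As is usual for Rmax methods, we do not account for the cost of planning.

**Corollary 1** *Suppose that $N$ action–attribute pairs of a deterministic OO-MDP follow unknown complete rules, and that the remaining dynamics are known. Then some agent is optimal in all but $O(Nnk^{1+d/2})$ episodes.*

**Proof:** Run one copy of *LinDOOR* for each pair. Before an episode, simulate every action sequence without updating the learners. If some sequence reaches a $\perp$, execute it. The predictions before that point are correct, so the agent does meet the unknown transition, and some list $E$ grows. By Theorem 2, this happens $O(Nnk^{1+d/2})$ times. In every other episode all sequences are predicted correctly, and the agent executes the best. $\square$

## 6. Hard Domains

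We now build domains that match these bounds. One construction serves two purposes. Over the integers it gives the exact KWIK lower bound, and over a larger ring it gives the lower bound for exploration.

### 6.1. The Construction

The tangent identity (2) below is used for parabolas by Hunter et al. (2026). Taking its trace in a totally real number field is the idea of Pohoata (2026). Our additional task is to express all the competing groupings as disjoint conjunctions over one small set of terms.

Let $\theta$ be an algebraic integer of degree $\nu$ whose conjugates are all real, and let $\Lambda=\mathbb Z[\theta]\subset\mathbb R$. On a first reading, take $\nu=1$, so that $\Lambda=\mathbb Z$ and the trace is the identity. Constants in this subsection may depend on $\theta$, and $k$ is assumed sufficiently large.

Write elements of $\Lambda$ in the basis $1,\theta,\dots,\theta^{\nu-1}$, and let $\|z\|$ be the largest absolute value of a coordinate. The trace $\mathrm{Tr}:\Lambda\to\mathbb Z$ is the sum of the $\nu$ real embeddings, so $\mathrm{Tr}(z^2)>0$ for $z\ne0$. Fix $\kappa\ge1$ with $\|zz'\|\le\kappa\|z\|\|z'\|$ and $|\mathrm{Tr}\,z|\le\kappa\|z\|$, and put $K=2+2d\kappa$.

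*Moduli.* Take the longest initial run of odd primes whose product is at most $(k-1)^{1/\nu}$. Add the largest power of two that keeps the product within this limit, omitting it if it equals 1. These moduli are pairwise coprime, and their product $Q$ satisfies
$$\tfrac12(k-1)^{1/\nu}<Q\le(k-1)^{1/\nu}.$$
Each modulus is smaller than the first unused odd prime, which is $O(\log k)$ by Chebyshev's estimate. Let $Z\subset\Lambda$ consist of the $Q^\nu$ elements with all coordinates in $(-Q/2,Q/2]$.

*Points.* Let $r$ be the largest integer with $2Kr^2<Q$, so that $r^{2\nu}=\Theta(k)$. Let $X\subset\Lambda^d$ consist of the vectors whose entries have all coordinates in $\{1,\dots,r\}$. Let $Y\subset\Lambda$ consist of the elements with all coordinates in $\{r^2+1,\dots,2r^2\}$. Put $P=X\times Y$. Then
$$|X|=\Theta(k^{d/2}),\qquad|Y|=\Theta(k).$$
For $w\in2X=\{2x:x\in X\}$ and $p\in P$, we have $\|f_w(p)\|\le Kr^2$, and so $f_w(p)\in Z$.

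Define the *level* of $p=(x,y)$ to be $\lambda(p)=\mathrm{Tr}(y-x\cdot x)$. Suppose that $p'=(x',y')\in P$ satisfies $f_{2x}(p')=f_{2x}(p)$. Then $y'-y=2x\cdot(x'-x)$, which gives
$$\lambda(p')=\lambda(p)-\sum_{j=1}^d\mathrm{Tr}\big((x_j'-x_j)^2\big).\tag{2}$$
Hence either $p'=p$ or $\lambda(p')<\lambda(p)$.

*Terms.* For each modulus $q$, encode the $q^\nu$ elements of $\Lambda/q\Lambda$ as the leaves of a full binary tree of depth $\lceil\nu\log_2q\rceil$. For each $v\in(\Lambda/q\Lambda)^d$, reserve a block $(q,v)$ of that many terms. The string $\mathit{code}(p)$ holds in block $(q,v)$ the codeword of $y-v\cdot x$ modulo $q$, padded with zeros. Its length is
$$n_0=\sum_q q^{\nu d}\lceil\nu\log_2q\rceil=O\big((\log k)^{\nu d+1}\big).$$
Many types share each block, which is why so few terms suffice.

Assume $n\ge2n_0$, and call the other $n'=n-n_0\ge n/2$ terms *free*. For $p=(x,y)\in P$ and $0\le i\le n'$, define an input $\sigma(p,i)$ with features $x$ and current value $u=x_1$. Its string is $\mathit{code}(p)$ followed by the free terms, of which only the $i$th is true. For $i=0$, none is true.

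**Lemma 1** *(a) For each $w\in2X$, there is a complete rule $\Gamma_w$ of type $w$ that outputs $y'$ on every input $\sigma(p',i')$, where $p'=(x',y')$.*

*(b) For each $p=(x,y)\in P$ and $1\le i\le n'$, there is a complete rule $\Gamma_{p,i}$ of type $2x$ that outputs $y+Q$ on $\sigma(p,i)$, and outputs $y'$ on every other input $\sigma(p',i')$ with $\lambda(p')\ge\lambda(p)$.*

**Proof:** (a) A condition of $\Gamma_w$ chooses one codeword for each modulus $q$, and requires block $(q,\,w\bmod q)$ to begin with it. The trees are full, so these $Q^\nu\le k-1$ subcubes partition $\{0,1\}^n$. By the Chinese remainder theorem, applied to each coordinate, the choices correspond bijectively to the elements of $Z$. Use that element as the offset.

On $\sigma(p',i')$, the selected offset is congruent to $f_w(p')$ modulo $Q$. Both lie in $Z$, so they are equal, and the output is $w\cdot x'+f_w(p')=y'$.

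(b) In $\Gamma_{2x}$, split the condition with offset $f_{2x}(p)$ on the $i$th free term. Where that term is true, raise the offset by $Q$. The new offset lies outside $Z$, so the result is a complete rule with at most $k$ effects, all distinct. Its output changes on $\sigma(p',i')$ exactly when $i'=i$ and $f_{2x}(p')=f_{2x}(p)$. Now apply (2). $\square$

### 6.2. KWIK Learning

**Theorem 3** *For every $d$ there is a constant $C$ such that the following holds whenever $k\ge C$ and $n\ge C(\log k)^{d+1}$. Every KWIK learner for $W=\mathbb R^d$ can be forced to return $\perp$ on $\Omega(nk^{1+d/2})$ transitions with $y\ne u$. For every $h$, some list of $h$ types forces $\Omega(nk\min\{h,k^{d/2}\})$.*

*Both statements hold for complete rules with integer coefficients and features. They also hold, in expectation, for randomized learners that may err with probability at most $1/3$.*

**Proof:** Take $\Lambda=\mathbb Z$. For $W=\mathbb R^d$, let $X'=X$. For a list, let $X'\subseteq X$ have size $\min\{h,|X|\}$, and take any $h$ types that include $2X'$. Fix a true rule $\Gamma=\Gamma_w$ with $w\in2X'$.

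Present the inputs $\sigma(p,i)$ with $p\in X'\times Y$ and $1\le i\le n'$, in order of nonincreasing level. There are $n'|X'||Y|$ of them, which is of the claimed order. Each has $y>r^2\ge u$.

By Lemma 1, the rules $\Gamma$ and $\Gamma_{p,i}$ agree on every input before $\sigma(p,i)$ and disagree on it. A learner that never errs must therefore return $\perp$ there.

For a randomized learner, the response in that round has the same distribution under both rules. It equals $y$ with probability at most $1/3$, since $y$ is wrong under $\Gamma_{p,i}$. It is some other number with probability at most $1/3$, since any other number is wrong under $\Gamma$. So it is $\perp$ with probability at least $1/3$. $\square$

Some lower limit on $n$ is necessary. Affine interpolation, done separately for each string, learns any rule with at most $(d+2)2^n$ abstentions.

### 6.3. Exploration from a Fixed Start

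Theorem 3 relies on the order of the inputs. An agent might hope to do better by choosing its own experiments, or by guessing. Neither improves the exponent.

**Theorem 4** *For every $d$ and $\varepsilon>0$, there are constants $C,\gamma>0$ such that the following holds whenever $k\ge C$ and $n\ge(\log k)^C$. There is a family of deterministic OO-MDPs with three actions, one start state, known rewards and episodes of length $O(\log(nk))$, whose members differ only in one complete rule. Every agent has at least $\gamma nk^{1+d/2-\varepsilon}$ suboptimal episodes in expectation on some member.*

**Proof:** Take $\theta=2\cos(2\pi/\ell)$ for an odd prime $\ell$ with $\nu=(\ell-1)/2\ge1/\varepsilon$. This is an algebraic integer of degree $\nu$ with only real conjugates. Levels in $P$ are integers of absolute value at most $\kappa Kr^2=O(k^{1/\nu})$. So some level set $P_0$ has $\Omega(k^{1+d/2-\varepsilon})$ points.

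Let $L$ be the largest power of two that is at most $n'|P_0|$. Choose $L$ of the inputs $\sigma(p,i)$ with $p\in P_0$ and $i\ge1$, and call them $\sigma_0,\dots,\sigma_{L-1}$. Also fix a *neutral* input $\sigma(p,0)$ with $p\in P_0$.

Let $\Gamma$ be any rule from Lemma 1(a), and let $y_j$ be its output on $\sigma_j$. All the chosen inputs have the same level. So Lemma 1(b) gives rules $\Gamma^{(j)}$ that output $y_j+Q$ on $\sigma_j$ and agree with $\Gamma$ on all the others, including the neutral one.

The domain has two attributes, *index* and *value*, which start at 1 and 0. Two known actions replace *index* by $2\cdot\mathit{index}$ and by $2\cdot\mathit{index}+1$. The third action, *Try*, applies the unknown rule to *value*. The terms and features are those of $\sigma_j$ when $\mathit{index}=L+j$ with $0\le j<L$, and those of the neutral input otherwise. The rules are complete, so the current value plays no role.

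An episode has $\log_2L+1$ steps. Its reward is 1 if it ends with $\mathit{index}=L+j$ and $\mathit{value}=y_j+Q$ for some $0\le j<L$, and is 0 otherwise. Under $\Gamma$ no episode is rewarded, because *value* stays in $Y\cup\{0\}$, which contains no $y_j+Q$.

Exactly one action sequence $\pi_j$ applies *Try* at index $L+j$. Under $\Gamma^{(j)}$ it earns reward 1, and every other sequence produces the same trajectory as under $\Gamma$. With the same random bits, the agent's runs under $\Gamma$ and $\Gamma^{(j)}$ therefore coincide until it first plays $\pi_j$.

The first $L/2$ episodes under $\Gamma$ include at most half of the $\pi_j$. For uniformly random $j$, then, all of the first $L/2$ episodes under $\Gamma^{(j)}$ are suboptimal with probability at least $1/2$. Some $j$ thus gives at least $L/4$ suboptimal episodes in expectation. $\square$

### 6.4. Comparison with Passive Prediction

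The factor $k^{d/2}$ does not come from the difficulty of fitting the model. A learner that may guess, and that always sees the outcome, pays only additively for $d$. The proof uses the weighted-copies technique of Auer and Long (1999), and makes no claim about running time.

**Proposition 1** *Complete rules can be learned online with $O((nk+d)\log k)$ mistakes, where the constant is absolute.*

**Proof:** Consider first a helper that is told which condition fired in each example it stores. It keeps the smallest subcube around the examples of each condition $j$, together with the equations $y=w\cdot x+b_j$. It predicts when $c$ lies in the $j$th subcube and the equations determine $w\cdot x+b_j$. Otherwise it abstains. It never errs. Storing an example on which it abstained either enlarges a subcube or raises the rank of the equations, so this happens at most $B=k(n+1)+k+d$ times.

Now run weighted copies of the helper, starting with one of weight 1. Copies with inconsistent data abstain. Predict the value with the greatest supporting weight, or anything if all copies abstain. After a mistake, replace each copy that did not predict $y$ by $k$ copies, which store the example under the $k$ possible indices. Give each new copy $1/(2k)$ of its parent's weight.

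At least half of the weight is replaced, so each mistake multiplies the total weight by at most $3/4$. The copy whose indices are all correct has weight at least $(2k)^{-B}$. Hence there are at most $B\log(2k)/\log(4/3)$ mistakes. $\square$

## 7. Conclusions and Future Work

A learner for deterministic OO-MDPs does not need a list of linear effect types. It can consider all of them at a cost of $\sqrt k$ per unknown coefficient, and this cost is optimal up to a constant depending on the number of coefficients. For complete rules, the exponent $1+d/2$ is also optimal for reinforcement learning from a fixed start.

Our results assume exact observations and treat $d$ as a constant. Theorem 4 loses a factor of $k^\varepsilon$ and uses irrational features, and we do not know whether its exponent holds for integer features. We also leave open the case of attributes that wrap around. Modulo a prime, the dimension count of Section 5 still gives $O(nk^{1+d})$ abstentions, but our proof of the sharper bound depends on real geometry.
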